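# Comparing Games a Few at a Time: When Rules for Inferring Safe (Pareto) Improvements Are Complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** A principal can sometimes compare two games without predicting the outcome of either. Her assumptions about how the outcomes of different games correspond may imply that one game is a *safe improvement* on the other. Oesterheld and Conitzer [17] state that their inference rules, which involve three games at a time, derive all such conclusions when the assumptions are max-closed. We show that this is false. In fact, no sound rules that derive pairwise correspondences from a bounded number of games at a time are complete under max-closedness.

We then determine which closure conditions do admit such rules. We consider finite structures whose outcomes are $r$-tuples over a finite idempotent algebra and whose assumptions are closed under its operations. If the algebra has Jónsson terms, then complete bounded rules exist for each $r$. Otherwise none exist, already for $r=2$. For each $\ell\ge3$, we also characterize by a finite system of identities when rules on $\ell$ games are complete for all $r$ at once. In particular, closure under a near-unanimity operation of arity $\ell+1$ suffices, while arity $\ell+2$ in general does not.

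## 1 Introduction

Suppose that a principal must have two agents play one of two games, $X$ or $Y$. Each game would end in outcome $0$ or outcome $1$, and she cannot tell which. In $X$, these outcomes pay each agent $3$ and $1$, respectively. In $Y$, they pay $2$ and $4$. So $Y$ is better for both agents unless both games would end in outcome $0$. The principal also has beliefs about two further games $Z_1$ and $Z_2$, each with outcomes $0,1,2$. She rules out the five combinations in Table 1.

| Pair of games | $(X,Z_1)$ | $(Y,Z_1)$ | $(Z_1,Z_2)$ | $(X,Z_2)$ | $(Y,Z_2)$ |
|---|---|---|---|---|---|
| Excluded outcomes | $(0,0)$ | $(0,1)$ | $(2,0)$ | $(0,1)$ | $(0,2)$ |

*Table 1: Five max-closed assumptions about outcome correspondence.*

These beliefs settle her choice. If $X=Y=0$, then $Z_1=2$, and no outcome is left for $Z_2$. In the terminology of Oesterheld and Conitzer [16, 17], the beliefs are *outcome correspondences* (OCs), and they imply that $Y$ is a *safe Pareto improvement* on $X$.

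One would like to reach such conclusions by simple rules, for example by composing and intersecting OCs. The main completeness theorem of [17, Theorem 4] says that five rules of this kind suffice for all max-closed assumptions. The assumptions in Table 1 are max-closed, but the five rules do not derive the improvement. This leaves two questions. Could other rules do better? And which condition should take the place of max-closedness?

**Contributions:** We study the *$\ell$-rule*, the strongest sound rule that derives an OC from OCs among at most $\ell$ games (Section 3). The rules of [17] amount to the $3$-rule.

In Section 4, we show that no $\ell$-rule is complete under max-closedness, even for satisfiable assumptions and at most three outcomes per game.

In Section 5, we replace max-closedness by necessary and sufficient conditions. The strongest earlier result that we know of is due to Barto, Kozik, Tan and Valeriote [5]. It settles $\ell=3$, where the right condition is a near-unanimity operation of arity $4$. We treat all $\ell$.

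- Under a near-unanimity operation of arity $k\ge4$, the $(k-1)$-rule is complete. For $k\ge5$, the $(k-2)$-rule need not be (Theorem 4).
- For outcomes that are $r$-tuples over a finite idempotent algebra, with $r\ge2$ fixed, some $\ell$-rule is complete if and only if the algebra has Jónsson terms (Theorem 6).
- For such an algebra, a given $\ell$-rule is complete for all $r$ if and only if, for all $r$, it is complete on structures with $\ell+1$ games. This is equivalent to an explicit finite system of identities (Theorem 7). Already for $\ell=4$, near-unanimity is no longer necessary (Proposition 8).

We also show that the application in [17] to its four game-theoretic assumptions remains valid, by a different proof (Proposition 5). Appendix A states the published results that we use, and Appendix B contains the proofs.

## 2 Preliminaries

**Binary constraint structures.** A *binary constraint structure* (BCS) $(\mathcal X,\mathcal D,\mathcal A)$ has variables $\mathcal X$, which we think of as games, a nonempty domain $D_X$ of outcomes for each variable, and a set $\mathcal A$ of OCs. An OC is written $X\sim_\Phi Y$, where $\Phi\subseteq D_X\times D_Y$ and $X=Y$ is allowed. Throughout, the set of variables and all domains are finite. A *solution* is an assignment $v$ with $(v(X),v(Y))\in\Phi$ for every $X\sim_\Phi Y$ in $\mathcal A$. The BCS *implies* an OC if every solution satisfies it. We write $\Phi(x)=\{y:(x,y)\in\Phi\}$.

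Let $\succeq$ be a preference order on the disjoint union of the domains. Then $Y$ is a *safe improvement* (SI) on $X$ if $v(Y)\succeq v(X)$ in every solution. It is a *strict* SI if $v(Y)\succ v(X)$ in every solution. Both statements are OCs.

**The basic rules.** The five rules of [17] allow us to compose, intersect and invert OCs, and to assert the identity OC on a variable and the full OC between any two variables. We call these the *basic rules*. They enforce what the constraint literature calls path consistency.

**Operations.** Suppose that each domain $D_X$ carries a $k$-ary operation $f_X$. A BCS is *closed* under these operations if, for each of its OCs $X\sim_\Phi Y$,
$$(x_1,y_1),\dots,(x_k,y_k)\in\Phi\quad\Longrightarrow\quad\big(f_X(x_1,\dots,x_k),\,f_Y(y_1,\dots,y_k)\big)\in\Phi .$$
It is *max-closed* if this holds for the binary maxima of some total orders on the domains. An operation of arity $k\ge3$ is a *near-unanimity* (NU) operation if it returns $x$ whenever at least $k-1$ arguments equal $x$. A BCS is *$k$-NU-closed* if it is closed under some $k$-ary NU operations.

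**Algebras.** An *algebra* $\mathbf A$ is a set $A$ with a family of operations. It is *idempotent* if $f(x,\dots,x)=x$ for each of them. *Term operations* are compositions of these operations and projections. A *subuniverse* of $\mathbf A^r$ is a subset of $A^r$ that is closed under the operations, applied coordinatewise.

## 3 Bounded rules and closure conditions

**The strongest rule on $\ell$ games.** To reason about all possible rules at once, we use the following.

**Definition 1.** Let $\ell\ge3$. The *$\ell$-rule* takes a set $W$ of at most $\ell$ variables and some known OCs among them, and infers any OC among them that these imply. It is *complete* for a BCS if repeated application derives every OC that the BCS implies.

Any sound rule whose premises and conclusion are OCs on at most $\ell$ variables in total is a special case. So if every $\ell$-rule is incomplete for a class of BCSs, then so is every set of sound rules for OCs with a bounded number of premises.

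A *network* is a family of relations $\Psi^{XY}\subseteq D_X\times D_Y$ such that $\Psi^{YX}=(\Psi^{XY})^{-1}$ and $\Psi^{XX}$ is contained in the identity. It *refines* $\mathcal A$ if $\Psi^{XY}\subseteq\Phi$ for every $X\sim_\Phi Y$ in $\mathcal A$. A partial assignment $\sigma$ is *$\Psi$-consistent* if $(\sigma(X),\sigma(Y))\in\Psi^{XY}$ wherever it is defined. The network is *$\ell$-stable* if every pair in every $\Psi^{XY}$ extends to a $\Psi$-consistent assignment on any set of at most $\ell$ variables that includes $X$ and $Y$.

**Lemma 1.** *The smallest OCs derivable by the $\ell$-rule form the largest $\ell$-stable network that refines $\mathcal A$. This network is closed under any operations under which the BCS is closed. The basic rules yield the same network as the $3$-rule.*

Thus the $\ell$-rule is complete exactly when every pair in its network occurs in a solution. To show that a pair survives inference, we use the following notion.

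**Definition 2.** Let $X\ne Y$ be variables with no OC between them in $\mathcal A$. A pair $(a,b)\in D_X\times D_Y$ is *$\ell$-plausible* if, for every set $W$ of at most $\ell-2$ other variables, there is an assignment $\sigma$ on $W\cup\{X,Y\}$ such that

1. $\sigma(X)=a$ and $\sigma(Y)=b$, and
2. the restriction of $\sigma$ to any set of at most two variables, other than $\{X,Y\}$, extends to a solution.

**Lemma 2.** *The $\ell$-rule never excludes an $\ell$-plausible pair. Moreover, suppose that $X\neq Y$ and that it fails to exclude a pair in $D_X\times D_Y$ that occurs in no solution. Then, for some total order $\succeq$, $Y$ is a strict SI on $X$, but the $\ell$-rule does not derive that $Y$ is an SI on $X$.*

**Closure conditions.** We describe a closure condition by the algebra that supplies its operations.

**Definition 3.** Let $\mathbf A$ be a finite idempotent algebra. A BCS is *$\mathbf A^r$-closed* if its domains can be identified with subuniverses of $\mathbf A^r$ so that all its OCs are subuniverses of $\mathbf A^{2r}$. It is *$\mathbf A^*$-closed* if it is $\mathbf A^r$-closed for some $r$.

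These classes grow with $r$, since coordinates can be repeated. Tuples of outcomes arise, for example, when several games are played side by side and treated as one. For $\mathbf A=(\{0,1\},\max)$, the $\mathbf A^*$-closed BCSs are the join-closed BCSs of [17, Appendix A]. They include all max-closed ones.

## 4 Incompleteness under max-closedness

Table 1 is the case $m=2$ of the following BCS $\mathcal C_m$. It has variables $X,Y$ with domain $\{0,1\}$ and variables $Z_1,\dots,Z_m$ with domain $\{0,1,2\}$. Write $G_i$ for $X$ if $i$ is even and for $Y$ if $i$ is odd. Each OC excludes a single pair:
$$(G_0,Z_1)\ne(0,0),\qquad (G_{m+1},Z_m)\ne(0,2),$$
$$(G_i,Z_i)\ne(0,1)\quad(1\le i\le m),\qquad (Z_i,Z_{i+1})\ne(2,0)\quad(1\le i<m).$$

**Proposition 3.** *For $m\ge2$, the BCS $\mathcal C_m$ is satisfiable, max-closed and $(m+3)$-NU-closed. The pair $(X,Y)=(0,0)$ is $(m+1)$-plausible but occurs in no solution. Hence, for every $\ell\ge3$, the $\ell$-rule misses a strict SI in some satisfiable max-closed BCS with domains of size at most three.*

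The case $m=2$ contradicts the completeness claim of [17, Theorem 4]. The proof given there extends a pair $(a,b)$ by assigning to each further variable the smaller of two values: its largest value compatible with $a$, and its largest value compatible with $b$. That value need not be compatible with both. In Table 1, $X=0$ allows $Z_2\in\{0,2\}$ and $Y=0$ allows $Z_2\in\{0,1\}$. The construction picks $Z_2=1$, which $X=0$ forbids.

The polynomial-time claim of that theorem is unaffected. Fixing the values of two variables preserves max-closedness, so each pair can be tested with the satisfiability algorithm of Jeavons and Cooper [12].

## 5 Conditions for completeness of bounded rules

### 5.1 Inference is complete under near-unanimity

Our first result gives the optimal size of a complete rule for each arity of near-unanimity.

**Theorem 4.** *Consider a $k$-NU-closed BCS, where $k\ge3$, and let $\Psi$ be the network derived by the basic rules. A nonempty partial assignment extends to a solution if and only if it has a $\Psi$-consistent extension to every set of at most $k-3$ further variables.*

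*Consequently, the $\max(3,k-1)$-rule is complete for all $k$-NU-closed BCSs. For every $k\ge5$, there is a $k$-NU-closed BCS for which the $(k-2)$-rule is incomplete.*

The large rule does not have to be iterated. After the basic rules have been exhausted, a single application excludes any given impossible pair of values of two distinct variables.

Completeness for $k=3$ and $k=4$ is known [11, 5]. The case $k=3$ already recovers the application in [17], which concerns four assumptions about finite normal-form games. Call a two-player $2\times2$ game a *stag hunt* if its actions can be named $H$ and $L$ so that $(H,H)$ and $(L,L)$ are strict equilibria and the first Pareto-dominates the second. An *isomorphism* of games relabels each player's actions bijectively and preserves each player's utility up to a positive affine map. The assumptions give the following OCs.

1. If $\Gamma'$ arises from $\Gamma$ by deleting strictly dominated actions, then the two games have the same outcome.
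2. If $\Gamma$ and $\Gamma'$ are isomorphic and have no strictly dominated actions, then each player's action in $\Gamma$ is mapped to her action in $\Gamma'$ by some isomorphism.
3. If a game has a pure Nash equilibrium, then its outcome is one.
4. For stag hunts $\Gamma$ and $\Gamma'$ whose payoffs satisfy certain inequalities, each player who plays $H$ in $\Gamma$ also plays $H$ in $\Gamma'$. (The inequalities play no role below.)

**Proposition 5.** *Any finite BCS whose OCs are of these four kinds is $3$-NU-closed. Hence the basic rules are complete for it, as stated in [17, Corollary 6].*

### 5.2 Some bounded rule is complete if and only if there are Jónsson terms

We say that $\mathbf A$ has *Jónsson terms* if it has ternary term operations $d_0,\dots,d_n$ such that
$$d_0(x,x,y)=x,\qquad d_n(x,y,y)=y,$$
$$d_i(x,y,x)=x\quad(0\le i\le n),\qquad d_i(x,y,y)=d_{i+1}(x,x,y)\quad(0\le i<n).$$
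This is the directed form [14] of Jónsson's condition for congruence distributivity [13]. Lattices have such terms, as do all algebras with an NU operation. The algebra $(\{0,1\},\max)$ does not.

**Theorem 6.** *For a finite idempotent algebra $\mathbf A$, the following are equivalent.*

1. *$\mathbf A$ has Jónsson terms.*
2. *For every $r$, some $\ell$-rule is complete for all $\mathbf A^r$-closed BCSs.*
3. *Some $\ell$-rule is complete for all satisfiable $\mathbf A^2$-closed BCSs.*

*If these conditions fail, then every $\ell$-rule misses a strict SI in some satisfiable $\mathbf A^2$-closed BCS.*

Condition 1 can be tested in polynomial time from the operation tables [8]. So we can efficiently decide whether such a closure condition admits complete bounded rules. The proof of necessity uses variables whose values are pairs, and we make no claim of necessity for $r=1$.

### 5.3 One rule for games of all sizes

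In Theorem 6, the rule may grow with the number of outcomes. The claim in [17] was of a stronger kind, with one rule for games of all sizes. We now characterize when a given $\ell$-rule has this property.

Fix $\ell\ge3$. Take the complete graph on $\{X,Y,1,\dots,\ell-1\}$ and delete the edge $\{X,Y\}$. Let $J$ be the set of pairs $(i,e)$, where $1\le i\le\ell-1$ and $e$ is an edge that does not contain $i$. For each vertex $p$, define a $J$-tuple $\mathbf z^p$ of variable symbols by
$$z^p_{i,e}=\begin{cases}x&\text{if }p\in e\text{ and }p\in\{X,Y\},\\ x_i&\text{if }p\in e\text{ and }p\notin\{X,Y\},\\ y_{i,e}&\text{if }p\notin e.\end{cases}$$
The system $\Sigma_\ell$ asks for a $J$-ary operation $h_e$ for each edge $e$, subject to the identities
$$h_e(\mathbf z^p)=h_{e'}(\mathbf z^p)\quad(p\in e\cap e'),\qquad\qquad h_e(\mathbf z^p)=x\quad(p\in e\cap\{X,Y\}).$$

**Theorem 7.** *For a finite idempotent algebra $\mathbf A$ and $\ell\ge3$, the following are equivalent.*

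1. *The $\ell$-rule is complete for all $\mathbf A^*$-closed BCSs.*
2. *The $\ell$-rule is complete for all $\mathbf A^*$-closed BCSs with $\ell+1$ variables.*
3. *$\mathbf A$ has term operations that satisfy $\Sigma_\ell$.*

Since a finite algebra has finitely many $J$-ary term operations, these conditions are decidable from the operation tables. Together with Theorems 4 and 6, we obtain
$$\text{NU term operation of arity }\ell+1\quad\Longrightarrow\quad\Sigma_\ell\quad\Longrightarrow\quad\text{Jónsson terms}.$$
For $\ell=3$, the first implication is an equivalence [5]. In general neither implication can be reversed, even if we are free to change $\ell$.

**Proposition 8.**

1. *The algebra $\mathbf A=(\{0,1\},\,x\vee(y\wedge z))$ has no NU term operation of any arity. Yet the $4$-rule is complete for all $\mathbf A^*$-closed BCSs.*
2. *There is a four-element idempotent algebra $\mathbf A$ with Jónsson terms such that no $\ell$-rule is complete for all $\mathbf A^*$-closed BCSs.*

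## 6 Related work

**Constraint satisfaction problems.** A network in which every pair occurs in a solution is called *minimal* or *sensitive*. Path consistency yields such a network under closure under a ternary NU operation [11], and also when its output is row-convex [21].

The work closest to ours is that of Barto, Kozik, Tan and Valeriote [5]. For $k\ge4$, they show that a finite idempotent algebra $\mathbf A$ has a $k$-ary NU term operation if and only if $(k-2,k-1)$-consistency makes all instances over $\mathbf A^2$ with constraints of arity $k-2$ sensitive. They also treat infinite algebras, which we do not. For $k=4$, their procedure is the $3$-rule. For $k\ge5$, it stores and reuses constraints on $k-2$ variables, so it is not a system of rules for OCs. Theorem 4 shows that binary conclusions are enough for inferring OCs. Theorems 6 and 7 give the converses, which lead to conditions other than near-unanimity.

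**Algebraic techniques.** Several ingredients of our proofs come from earlier work. The reduction to trees in Lemma 9 follows Barto [3] and Kozik [15]. The reduction to $k-1$ prescribed values is the argument of Baker and Pixley [2]. Enlarging one relation of a minimal network, as in Lemma 2, is a device from [5, Proposition 24]. The ternary relations that we call switches appear in work on Jónsson absorption [4]. Lemma 11 is a form of the modularity test of Freese and Valeriote [8], and our counterexample for modules adapts Tseitin's parity constraints [19].

**Prior work on safe improvements.** The framework is due to Oesterheld and Conitzer [16, 17]. They observe that bounded rules are incomplete for arbitrary BCSs, using unsatisfiable examples with growing domains [17, Appendix E]. They also show that the basic rules are incomplete under join-closedness [17, Appendix A]. Proposition 3 strengthens both statements. The proof of Proposition 8(1) reuses their idea of taking the smaller of two largest values, in a setting where it works.

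## A Results from universal algebra

Let $\mathbf A$ be a finite idempotent algebra, and let $\mathcal V(\mathbf A)$ be the variety it generates.

**Fact 1** ([6, Theorem 6], in the form of [15, Proposition 4.4]). Let $R\subseteq S$ be subuniverses of $\mathbf A^n$. Suppose that $R$ projects onto $A$ in each coordinate and that $S$ contains all constant tuples. Suppose also that $R$ *absorbs* $S$: some term operation returns an element of $R$ whenever all its arguments lie in $S$ and at most one lies outside $R$. Then $R$ contains a constant tuple.

**Fact 2** ([3]). If finitely many relations on a finite set are closed under Jónsson operations, then they are all closed under a common NU operation.

**Fact 3** ([13], [14, Theorem 1.1]). $\mathbf A$ has Jónsson terms if and only if $\mathcal V(\mathbf A)$ is congruence distributive. Equivalently, $\mathcal V(\mathbf A)$ is both congruence modular and congruence meet-semidistributive.

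**Fact 4** (the shifting lemma [9]). A variety is congruence modular if and only if the following holds in all its members. If $\alpha,\beta,\gamma$ are congruences with $\alpha\cap\beta\subseteq\gamma$, and if $a\,\alpha\,b$, $\;a'\,\alpha\,b'$, $\;a\,\beta\,a'$, $\;b\,\beta\,b'$ and $a'\,\gamma\,b'$, then $a\,\gamma\,b$.

**Fact 5** ([10, Theorem 9.10] with [20, Proposition 3.1] and [18]). If $\mathcal V(\mathbf A)$ is not congruence meet-semidistributive, then some subalgebra of $\mathbf A$ has a quotient $\mathbf M$, with at least two elements, that is a reduct of a module. In particular, $M$ has an abelian group structure for which every operation $M^n\to M$ of $\mathbf M$ is additive.

## B Proofs of results in the main text

### B.1 Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* Intersection is an instance of the $\ell$-rule, so smallest derivable OCs exist. They form a network that refines $\mathcal A$. It is $\ell$-stable, since otherwise the rule could shrink it further.

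Now let $\Psi$ be any $\ell$-stable network that refines $\mathcal A$. By induction on derivations, $\Psi^{XY}\subseteq\Phi$ for every derived OC $X\sim_\Phi Y$. Indeed, a pair in $\Psi^{XY}$ extends to a $\Psi$-consistent assignment on the variables used in the last step. This assignment satisfies the premises and hence the conclusion.

The smallest OCs can be reached by always inferring the exact projection of the solution set of the premises. This preserves closedness.

Finally, each basic rule is an instance of the $3$-rule. The smallest OCs derived by the basic rules form a network with
$$\Psi^{XY}\subseteq\Psi^{ZY}\circ\Psi^{XZ}\qquad\text{for all }X,Y,Z,\text{ not necessarily distinct}.\tag{1}$$
For a network, (1) is equivalent to $3$-stability. ∎

*Proof of Lemma 2.* Take the network of all pairs that occur in solutions. Add $(a,b)$ to $\Psi^{XY}$ and $(b,a)$ to $\Psi^{YX}$. The result refines $\mathcal A$, because $\mathcal A$ has no OC between $X$ and $Y$. It is $\ell$-stable: the old pairs extend to solutions, and the new pair extends by Definition 2. So Lemma 1 gives the first claim.

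For the second claim, let $(a,b)$ be the pair in question. Order the outcomes so that
$$D_X\setminus\{a\}\ \prec\ b\ \prec\ a\ \prec\ D_Y\setminus\{b\}.$$
Then $y\succ x$ for every $(x,y)\in D_X\times D_Y$ except $(a,b)$, for which $b\not\succeq a$. ∎

### B.2 Proof of Proposition 3

*Max-closedness.* Each OC excludes one pair, and one coordinate of that pair is $0$. If the maximum of two pairs is the excluded pair, then both have $0$ in that coordinate. So one of them is itself the excluded pair.

*Solutions.* If $X=Y=0$, then $Z_1=2$, and by induction $Z_i=2$ for all $i$. This violates the OC between $G_{m+1}$ and $Z_m$.

On the other hand, for $0\le j\le m+1$, define $v^j$ as follows. Set $Z_i=2$ for $i<j$, $Z_i=1$ for $i=j$, and $Z_i=0$ for $i>j$. Set $G_j=1$, and set the other one of $X,Y$ to $0$. Each $v^j$ is a solution.

*Plausibility.* A set $W$ of at most $m-1$ of the variables $Z_i$ omits some $Z_j$. Let $\sigma$ agree with $v^j$ on $W$, and let $\sigma(X)=\sigma(Y)=0$. Restrictions of $\sigma$ to subsets of $W$ extend to $v^j$.

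Now take $Z_i\in W$. If $i<j$, then $v^j$ and $v^{j+1}$ both agree with $\sigma$ at $Z_i$. One of them has $X=0$ and the other has $Y=0$. If $i>j$, the same holds for $v^j$ and $v^{j-1}$. So the restrictions to $\{X,Z_i\}$ and $\{Y,Z_i\}$ extend to solutions.

*Near-unanimity.* Let $k=m+3$. On $\{0,1\}$, use the $k$-ary operation that returns $1$ if and only if at least two arguments are $1$. On the domain of $Z_i$, use
$$f_i(\mathbf z)=\begin{cases}0&\text{if at least }i+1\text{ arguments are }0,\\1&\text{otherwise, if at least two arguments are }1,\\2&\text{otherwise.}\end{cases}$$
These are NU operations, since $2\le i+1\le k-2$.

If $f_i$ returns $2$, then at least $k-i-1$ of its arguments are $2$. Given $k$ pairs allowed for $(Z_i,Z_{i+1})$, at most $i+1$ arguments of $f_{i+1}$ are then $0$, so $f_{i+1}$ does not return $0$.

Each remaining OC says that one value forces some $G_j$ to be $1$. That value is $Z_1=0$, $Z_i=1$ or $Z_m=2$. In each case, the operation returns the value only if at least two of its arguments equal it. So these OCs are closed too.

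The last sentence of the proposition follows from Lemma 2 with $m=\ell-1$. ∎

### B.3 Proof of Theorem 4

Fix a $3$-stable network $\Psi$ that refines $\mathcal A$. By a *tree* we mean a finite tree in which each node $u$ is labeled by a variable $\lambda(u)$. Labels may repeat. A *realization* $\rho$ assigns values to the nodes so that $(\rho(u),\rho(w))\in\Psi^{\lambda(u)\lambda(w)}$ whenever $u$ and $w$ are equal or adjacent. Applying (1) one node at a time gives three properties.

- **(T1)** A realization of a nonempty subtree extends to the whole tree.
- **(T2)** For distinct nodes $u,w$, every pair in $\Psi^{\lambda(u)\lambda(w)}$ extends to a realization of the path from $u$ to $w$.
- **(T3)** Let $a\in D_X$. A realization of a nonempty subtree with $\rho(u)\in\Psi^{X\lambda(u)}(a)$ at all its nodes extends to a realization of the whole tree with the same property.

Let $\pi$ be a partial assignment. A node is *pinned* if $\pi$ is defined on its label. A *$\pi$-realization* is a realization that gives each pinned node $u$ the value $\pi(\lambda(u))$. We call $\pi$ *tree-consistent* if every tree has a $\pi$-realization.

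**Lemma 9.** *If $\Psi$ is closed under NU operations $(f_X)$, then every tree-consistent partial assignment extends to a solution.*

*Proof.* A tree-consistent total assignment is a solution, as two-node trees show. So it suffices to extend a tree-consistent $\pi$ to one more variable $Z$.

Let $E$ be the set of values $e$ such that every rooted tree with root label $Z$ has a $\pi$-realization with root value $e$. For each $e\in D_Z\setminus E$, choose a rooted tree that witnesses $e\notin E$. Glue these trees, and the one-node tree, at their roots to get a tree $T_0$. The root values of the $\pi$-realizations of $T_0$ are exactly $E$. Hence $E$ is nonempty and closed under $f_Z$.

Suppose that for every $e\in E$, some tree $T_e$ has no $(\pi\cup\{Z\mapsto e\})$-realization. Join the trees $T_e$ by arbitrary edges into one tree. Let $u_1,\dots,u_n$ be its nodes with label $Z$. There is at least one, since $\pi$ is tree-consistent. Attach a copy of $T_0$ by its root at each $u_i$, and call the result $T$. Define
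$$R=\{(\rho(u_1),\dots,\rho(u_n)):\rho\text{ is a }\pi\text{-realization of }T\},$$
$$S=\{(\rho(u_1),\dots,\rho(u_n)):\rho\text{ is a realization of }T\}\cap E^n .$$

Both sets are closed under $f_Z$. The copies of $T_0$ ensure that $R\subseteq S$. Rooting $T$ at $u_i$ shows that the $i$th projection of $R$ is all of $E$. Property (T3), applied to $e\in E$, shows that $(e,\dots,e)\in S$, because $\Psi^{ZZ}(e)=\{e\}$.

Finally, apply the NU operations node by node to realizations of which all but one are $\pi$-realizations. The result is a $\pi$-realization. So $R$ absorbs $S$.

By Fact 1, applied to the algebra $(E,f_Z)$, $R$ contains a tuple $(e,\dots,e)$. The corresponding realization, restricted to $T_e$, contradicts the choice of $T_e$. ∎

*Proof of Theorem 4.* Solutions are $\Psi$-consistent, which gives one direction. Conversely, suppose that $\pi$ has a $\Psi$-consistent extension to every set of at most $k-3$ further variables. By Lemmas 1 and 9, it suffices to find a $\pi$-realization of an arbitrary tree $T$. We may assume that $T$ has a pinned node, by attaching one if necessary.

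We show by induction that, for each nonempty set $Q$ of pinned nodes, some realization agrees with $\pi$ on $Q$.

Suppose that $|Q|\le k-1$. The subtree $H$ spanned by $Q$ has at most $k-1$ leaves, so at most $k-3$ nodes have degree at least three in $H$. Extend $\pi$ consistently to the labels of these nodes. Use this extension to give values to them and to the nodes of $Q$. The rest of $H$ consists of internally disjoint paths between nodes that now have values. Fill in these paths by (T2), and extend to $T$ by (T1).

Suppose that $|Q|\ge k$. Choose distinct $q_1,\dots,q_k\in Q$, and take realizations that agree with $\pi$ on $Q\setminus\{q_1\},\dots,Q\setminus\{q_k\}$. Applying the NU operations to them gives a realization that agrees with $\pi$ on $Q$. This completes the induction.

Now let $\ell=\max(3,k-1)$. The network of the $\ell$-rule is contained in $\Psi$, and each of its pairs extends consistently to any $\ell-2\ge k-3$ further variables. So each of its pairs occurs in a solution. For $k\ge5$, the $(k-2)$-rule is incomplete for $\mathcal C_{k-3}$ by Proposition 3 and Lemma 2. ∎

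### B.4 Proof of Proposition 5

Let $\bar\Gamma$ be the result of iteratively deleting all strictly dominated actions from $\Gamma$. It does not depend on the order of deletion [1]. For outcomes of $\Gamma$, write $x\approx y$ if $x=y$, or if both are outcomes of $\bar\Gamma$ and, for each player $i$, some automorphism of $\bar\Gamma$ maps $x_i$ to $y_i$. This is an equivalence relation.

Define $f_\Gamma(x,y,z)$ as follows.

- If $\bar\Gamma$ is a stag hunt and $x,y,z$ are all outcomes of $\bar\Gamma$, take each player's majority action.
- Otherwise, return $y$ if $y=z$ or if $x\not\approx y\approx z$, and return $x$ in all other cases.

This is a ternary NU operation. In the second case, the result lies in the $\approx$-class of $y$ if $y\approx z$, and in the class of $x$ otherwise. We check the four kinds of OCs.

1. Here $\bar\Gamma=\bar\Gamma'$, so $f_\Gamma$ restricts to $f_{\Gamma'}$.
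2. Either both games are stag hunts or neither is. If both are, the only isomorphism maps $H$ to $H$ and $L$ to $L$, and it commutes with majority. If neither is, fix an isomorphism $\phi$. The OC is $\{(x,x'):\phi(x)\approx x'\}$, and $\phi$ maps classes bijectively to classes. So the OC is closed, by our description of the class of $f_\Gamma(x,y,z)$.
3. Applied to three pure equilibria, $f_\Gamma$ returns one of them. In the first case of the definition, this holds because they all lie in $\{(H,H),(L,L)\}$.
4. A stag hunt has no strictly dominated actions, so both operations are playerwise majority. Majority is monotone and hence preserves the OC.

Completeness follows from Theorem 4 and Lemma 1. ∎

### B.5 Proof of Theorem 6

We first generalize $\mathcal C_m$. Let $\mathbf G$ and $\mathbf U$ be subalgebras of finite powers of $\mathbf A$. A *switch* over $(\mathbf G,\mathbf U)$ is a subuniverse $R$ of $\mathbf G\times\mathbf U\times\mathbf U$, together with elements $c,o\in G$ and $s,t\in U$, such that
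$$(c,s,s),\ (c,t,t),\ (o,s,t)\in R .$$
We think of $c$ as closed and of $o$ as open. The switch is *full* if also $(o,s,s),(o,t,t)\in R$. For $g\in G$, let $R_g=\{(u,w):(g,u,w)\in R\}$. The switch *leaks* if $s$ and $t$ are connected in $R_c$, viewed as an undirected graph.

For $m\ge2$, the *ladder* of length $m$ has variables $Z_i=(u_i,w_i)\in U^2$ for $1\le i\le m$. It has two more variables $X=(g_i)_{i\text{ even}}$ and $Y=(g_i)_{i\text{ odd}}$, where $0\le i\le m+1$ and $g_i\in G$. Its OCs are
$$(g_0,s,u_1)\in R,\qquad (g_{m+1},w_m,t)\in R,$$
$$(g_i,u_i,w_i)\in R\quad(1\le i\le m),\qquad w_i=u_{i+1}\quad(1\le i<m).$$
These are subuniverses, since singletons are subuniverses by idempotence. In the *narrow* ladder, all $g_i$ of the same parity are equal, so that $X$ and $Y$ have domain $G$.

**Lemma 10.** *The pair of values of $X$ and $Y$ with all $g_i=c$ is $(m+1)$-plausible in the ladder. If the switch is full, the same holds in the narrow ladder.*

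*Proof.* For $0\le j\le m+1$, let $v^j$ set $Z_i=(s,s)$ for $i<j$, $Z_i=(s,t)$ for $i=j$, and $Z_i=(t,t)$ for $i>j$. In the ladder, set $g_j=o$ and all other $g_i=c$. In the narrow ladder, set $g_i=o$ if $i$ has the parity of $j$, and $g_i=c$ otherwise. Each $v^j$ is a solution, where the narrow case uses fullness. The plausibility argument of Appendix B.2 applies to these solutions without change. ∎

Let $\mathbf F$ be the algebra of binary term operations of $\mathbf A$ in the variables $x,y$. It is a subalgebra of a finite power of $\mathbf A$.

**Lemma 11.** *If every full switch over $(\mathbf A,\mathbf A)$ leaks, then $\mathcal V(\mathbf A)$ is congruence modular.*

*Proof.* Call $(\mathbf G,\mathbf U)$ *leaky* if all full switches over it leak. This property clearly passes to subalgebras. We show that it is also preserved by products in each argument.

Take a full switch. We may assume that $R$ is generated by its five required triples. Let $G'$ be generated by $c,o$, and let $U'$ be generated by $s,t$. Then $R\subseteq G'\times U'\times U'$. By idempotence, $R$ contains $(g,u,u)$ and $(o,s,u)$ for all $g\in G'$ and $u\in U'$.

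Suppose that $\mathbf G=\mathbf G_1\times\mathbf G_2$ and that both $(\mathbf G_j,\mathbf U)$ are leaky. Projecting to $\mathbf G_1$ gives a walk from $s$ to $t$ whose edges come from triples $(g,u,w)\in R$ with $g_1=c_1$. For each such triple, the part of $R$ with $\mathbf G_1$-coordinate $c_1$ is a full switch over $(\mathbf G_2,\mathbf U)$, with elements $c_2,g_2,u,w$. Hence $u$ and $w$ are connected in $R_c$, and $R$ leaks.

Suppose instead that $\mathbf U=\mathbf U_1\times\mathbf U_2$ and that both $(\mathbf G,\mathbf U_j)$ are leaky. Let
$$\bar R=\{(g,u,w)\in G'\times U'\times U': u\text{ and }w\text{ are connected in }R_g\}.$$
This is a subuniverse, because loops let us pad all walks to one fixed pattern of forward and backward steps. Also, $\bar R_o=U'\times U'$. If $u,w\in U'$ have the same first coordinate, then fixing that coordinate in $\bar R$ gives a full switch over $(\mathbf G,\mathbf U_2)$, with elements $c,o,u_2,w_2$. So any such $u$ and $w$ are connected in $R_c$. Projecting $R$ to $\mathbf U_1$ gives a walk from $s_1$ to $t_1$. Lift its edges to $R_c$, and connect the ends by the preceding observation. This shows that $R$ leaks.

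It follows that $(\mathbf F,\mathbf F)$ is leaky. Consider the full switch generated by
$$(x,x,x),\quad(x,y,y),\quad(y,x,x),\quad(y,y,y),\quad(y,x,y),$$
with $c=s=x$ and $o=t=y$. Each edge $(u,w)\in R_x$ comes from a term $h$ with
$$h(x,x,y,y,y)=x,\qquad h(x,y,x,y,x)=u(x,y),\qquad h(x,y,x,y,y)=w(x,y).$$
In the situation of Fact 4, these identities give
$$u(a,b)\ \ (\alpha\cap\beta)\ \ h(a,b,a',b',a')\ \ \gamma\ \ h(a,b,a',b',b')\ \ (\alpha\cap\beta)\ \ w(a,b).$$
Here the $\alpha$-relations hold because all four elements are $\alpha$-related to $a$. So $u(a,b)\,\gamma\,w(a,b)$. Following a walk from $x$ to $y$ in $R_x$ yields $a\,\gamma\,b$, as Fact 4 requires. ∎

*Proof of Theorem 6.* Assume condition 1 and fix $r$. Apply Fact 2 to the set $A^r$ and all unary and binary relations on it that are subuniverses. We obtain one NU operation, of some arity $k$, under which all $\mathbf A^r$-closed BCSs are closed. Theorem 4 gives condition 2, which implies condition 3.

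Now suppose that $\mathbf A$ has no Jónsson terms, and fix $\ell$. By Lemma 2, it suffices to find a satisfiable $\mathbf A^2$-closed BCS in which the $\ell$-rule fails to exclude an impossible pair of values of two distinct variables. By Fact 3, there are two cases.

*Case 1: $\mathcal V(\mathbf A)$ is not congruence modular.* Lemma 11 gives a full switch over $(\mathbf A,\mathbf A)$ that does not leak. Its narrow ladder of length $\ell-1$ is satisfiable and $\mathbf A^2$-closed. The pair $(c,c)$ is $\ell$-plausible by Lemma 10. It occurs in no solution, since such a solution would be a walk from $s$ to $t$ in $R_c$.

*Case 2: $\mathcal V(\mathbf A)$ is not congruence meet-semidistributive.* Fact 5 gives a subalgebra $\mathbf B$ of $\mathbf A$ and a surjective homomorphism $\phi:\mathbf B\to\mathbf M$. Give each $(p,q)\in B^2$ three *ports*, with values
$$\phi(p),\qquad\phi(q),\qquad-\phi(p)-\phi(q).$$
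Each port is a homomorphism $\mathbf B^2\to\mathbf M$. Any two ports can be given arbitrary values.

Take a cubic bipartite graph of girth greater than $\ell$, for example the bipartite double cover of a cubic graph from [7]. Make each vertex a variable with domain $B^2$, and match its ports with its three edges. Delete one edge $XY$. For each remaining edge, add the OC that its two ports have the same value. This BCS is $\mathbf A^2$-closed, and setting all ports to $0$ satisfies it.

The ports on each side of the bipartition sum to $0$. So in every solution, the two ports of the deleted edge have the same value.

Let $\Psi$ consist of the given OCs on the remaining edges, the identity on each variable, and the full relation elsewhere. We claim that $\Psi$ is $\ell$-stable. Any set of at most $\ell$ vertices induces a forest. Suppose that one or two of its vertices have consistent prescribed values. If they are joined in the forest by a path with interior vertices, fill in that path, which requires prescribing two ports at each interior vertex. Then extend along the forest, which requires prescribing at most one port at each new vertex. This proves the claim.

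By Lemma 1, the $\ell$-rule excludes no pair of values of $X$ and $Y$. Since $|M|\ge2$, some such pair is impossible. ∎

### B.6 Proof of Theorem 7

Condition 1 implies condition 2. By Lemma 2, condition 2 implies the following.

> $(*)$ In every $\mathbf A^*$-closed BCS with $\ell+1$ variables, every $\ell$-plausible pair occurs in a solution.

We show that $(*)$ is equivalent to condition 3 and implies condition 1.

**From $(*)$ to condition 3.** Use the vertices $X,Y,1,\dots,\ell-1$ as variables. As the domain of each, take the algebra of term operations of $\mathbf A$ in the symbols $x,x_i,y_{i,e}$. This is a subalgebra of a finite power of $\mathbf A$. For each edge $\{p,q\}$, add the OC
$$\{(h(\mathbf z^p),h(\mathbf z^q)):h\text{ is a }J\text{-ary term}\}.$$
For each $j\in J$, the assignment $p\mapsto z^p_j$ is a solution.

For $1\le i\le\ell-1$, let $\sigma_i$ assign $x$ to $X$ and $Y$, and $x_i$ to every other variable except $i$. On an edge $e$ that does not contain $i$, it agrees with the solution indexed by $(i,e)$. So $(x,x)$ is $\ell$-plausible. By $(*)$, some solution has $X=Y=x$. The terms that witness its membership in the OCs satisfy $\Sigma_\ell$.

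**From condition 3 to $(*)$.** Name the variables $X,Y,1,\dots,\ell-1$, and let $(a,b)\in D_X\times D_Y$ be $\ell$-plausible. Let $\sigma_i$ be the assignment from Definition 2 that omits variable $i$. For $(i,e)\in J$, choose a solution $v^{i,e}$ that agrees with $\sigma_i$ on $e$. For each edge $e$, applying $h_e$ to the family $(v^j)_{j\in J}$ gives a solution $w^e$.

For each variable $p$, the tuple $(v^j(p))_{j\in J}$ is a substitution instance of $\mathbf z^p$. Hence, by $\Sigma_\ell$, the value $w^e(p)$ is the same for all edges $e$ that contain $p$. It equals $a$ for $p=X$ and $b$ for $p=Y$. These common values agree with a solution on every edge, and there is no OC between $X$ and $Y$. So they form a solution.

**From $(*)$ to Jónsson terms.** Consider the switch
$$R=\{(d(x,y,x),\,d(x,x,y),\,d(x,y,y)):d\text{ is a ternary term}\}$$
over $(\mathbf F,\mathbf F)$, with $c=s=x$ and $o=t=y$. The three projections supply the required triples. Its ladder of length $\ell-1$ has $\ell+1$ variables. By Lemma 10 and $(*)$, the ladder has a solution with all $g_i=x$. The terms $d_0,\dots,d_\ell$ that witness its $\ell+1$ triples in $R$ are Jónsson terms.

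**From $(*)$ to condition 1.** Take an $\mathbf A^r$-closed BCS, and let $\Psi$ be the network of the $\ell$-rule. By the previous step, Fact 2 and Lemma 1, $\Psi$ is closed under an NU operation.

A BCS with one variable is trivial. Otherwise, each pair in $\Psi^{XX}$ extends to a second variable. So it suffices to show that each $(a,b)\in\Psi^{XY}$ with $X\ne Y$ occurs in a solution. By Lemma 9, we need only show that the assignment $X\mapsto a$, $Y\mapsto b$ is tree-consistent.

Fix a tree $T$. For each node $u$, put
$$P_u=\Psi^{X\lambda(u)}(a),\qquad Q_u=\Psi^{Y\lambda(u)}(b).$$
Call a set $W$ of nodes *good* if there is an assignment $\sigma$ on $W$ such that

- $\sigma(u)\in P_u\cap Q_u$ for all $u\in W$, and
- the restriction of $\sigma$ to any one or two nodes extends to a realization of $T$.

We will show that the set of all nodes is good. Its witness $\sigma$ is then a realization. It has the required pinned values, since $P_u=\{a\}$ at nodes labeled $X$ and $Q_u=\{b\}$ at nodes labeled $Y$.

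Every set of at most $\ell-2$ nodes is good. Indeed, $\ell$-stability extends $(a,b)$ consistently to the labels of these nodes, and (T2) and (T1) give the second requirement.

*Claim.* Every set $W$ that consists of a nonempty subtree and at most $\ell-3$ further nodes is good.

We use induction on $|W|$, and may assume that $|W|\ge\ell-1$. By removing leaves from the subtree one at a time, partition $W$ into a nonempty subtree $W_0$ and singletons $W_1,\dots,W_{\ell-2}$. Each set $W\setminus W_i$ is good. For $i=0$, it has $\ell-2$ nodes. For $i\ge1$, it consists of $W_0$ and $\ell-3$ further nodes, so the induction hypothesis applies.

We now treat each block $W_i$ as a single variable. Let $S$ be the set of triples $(\xi,\rho,\eta)$ such that $\rho$ is a realization of $T$, $\xi\in D_X^T$, $\eta\in D_Y^T$, and
$$(\xi(u),\rho(u))\in\Psi^{X\lambda(u)},\qquad(\eta(u),\rho(u))\in\Psi^{Y\lambda(u)}\qquad\text{for all nodes }u.$$
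Then $S$ is a subuniverse of a finite power of $\mathbf A$. By (1), suitable $\xi$ and $\eta$ exist for every realization $\rho$, and they can be chosen independently.

Define a BCS $\mathcal B$ with the $\ell+1$ variables
$$X^*=\xi,\qquad Y^*=\eta,\qquad Z_i=\rho|_{W_i}\quad(0\le i\le\ell-2).$$
Its domains are the corresponding projections of $S$. Its OCs are the projections of $S$ to all pairs of these variables except $\{X^*,Y^*\}$. So $\mathcal B$ is $\mathbf A^*$-closed, and each element of $S$ gives a solution.

Let $a^*$ and $b^*$ be the constant tuples with entries $a$ and $b$. We check that $(a^*,b^*)$ is $\ell$-plausible in $\mathcal B$. Omit a block $W_i$, and give the remaining variables $Z_j$ their values under a witness $\sigma$ that $W\setminus W_i$ is good. Each block is a subtree, and $\sigma$ is a realization of each remaining block. There are two kinds of pairs to consider.

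- *The pairs $\{X^*,Z_j\}$ and $\{Y^*,Z_j\}$.* By (T3), $\sigma|_{W_j}$ extends to a realization $\rho$ with $\rho(u)\in P_u$ at every node. So $(a^*,\rho,\eta)\in S$ for some $\eta$. The case of $Y^*$ is symmetric.
- *A pair $\{Z_j,Z_{j'}\}$.* One of the two blocks is a singleton, say $W_{j'}=\{w\}$. Let $u$ be the node of $W_j$ closest to $w$. Some realization takes the values $\sigma(u)$ and $\sigma(w)$ at $u$ and $w$. Use it on the path from $u$ to $w$, and use $\sigma$ on $W_j$. This realizes a subtree, so it extends to $T$ by (T1), and hence to an element of $S$.

By $(*)$, $\mathcal B$ has a solution with $X^*=a^*$ and $Y^*=b^*$. Its values of $Z_0,\dots,Z_{\ell-2}$ form an assignment on $W$. The OCs with $X^*$ and $Y^*$ put the value of each node $u$ in $P_u\cap Q_u$. The values of any two nodes extend to a realization: within a block by the choice of domains, and across blocks by the OCs. So $W$ is good.

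This proves the claim. Taking the subtree to be $T$ proves the theorem. ∎

### B.7 Proof of Proposition 8

*Part 1.* Since $x\vee(y\wedge z)\ge x$, the nonzero vectors in $\{0,1\}^k$ form a subuniverse. A $k$-ary NU operation maps the $k$ unit vectors to the zero vector. So $\mathbf A$ has no NU term operation.

Let $\Psi$ be the network of the $4$-rule for an $\mathbf A^*$-closed BCS, and let $(a,b)\in\Psi^{XY}$. All subuniverses are closed under $x\vee y=x\vee(y\wedge y)$. So for each variable $Z$, the nonempty sets $\Psi^{XZ}(a)$ and $\Psi^{YZ}(b)$ have greatest elements $\alpha_Z$ and $\beta_Z$ in the coordinatewise order.

Take variables $Z$ and $Z'$. By (1), $\Psi^{ZZ'}$ contains a pair $(\alpha_Z,p')$ with $p'\le\alpha_{Z'}$ and a pair $(p,\alpha_{Z'})$ with $p\le\alpha_Z$. Hence it contains their join $(\alpha_Z,\alpha_{Z'})$. Likewise, it contains $(\beta_Z,\beta_{Z'})$. By $4$-stability, it also contains a pair $(z,z')$ with $z\le\alpha_Z\wedge\beta_Z$ and $z'\le\alpha_{Z'}\wedge\beta_{Z'}$. Applying the operation gives
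$$(z,z')\vee\big((\alpha_Z,\alpha_{Z'})\wedge(\beta_Z,\beta_{Z'})\big)=(\alpha_Z\wedge\beta_Z,\ \alpha_{Z'}\wedge\beta_{Z'})\in\Psi^{ZZ'}.$$
So $Z\mapsto\alpha_Z\wedge\beta_Z$ is a solution. It assigns $a$ to $X$ because $\alpha_X=a\le\beta_X$, and similarly it assigns $b$ to $Y$.

*Part 2.* Let $\mathbf A=\mathbf E_1\times\mathbf E_2$, where both factors have universe $\{0,1\}$ and the following operations in $(x,y,z)$.

| | $d_0$ | $d_1$ | $d_2$ | $d_3$ |
|---|---|---|---|---|
| $\mathbf E_1$ | $x\vee(y\wedge z)$ | $x\vee z$ | $x\vee z$ | $z\vee(x\wedge y)$ |
| $\mathbf E_2$ | $x$ | $x\vee(y\wedge z)$ | $z\vee(x\wedge y)$ | $z$ |

Direct substitution shows that these are Jónsson terms. Both factors embed in $\mathbf A$, by idempotence. We use three subuniverses.

- The order $\le$ on $\mathbf E_1$ is a subuniverse, since the operations are monotone.
- The nonzero vectors of $\mathbf E_2^n$ form a subuniverse, since each operation is bounded below by $x$ or by $z$.
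- The set $\{(u,u',w):w\le u\vee u'\}$ is a subuniverse of $\mathbf E_1\times\mathbf E_1\times\mathbf E_2$. To see this, let $h_0,\dots,h_3$ be $x,\ x\vee z,\ x\vee z,\ z$. Each $h_i$ is monotone and preserves joins, and $d_i^{\mathbf E_2}\le h_i\le d_i^{\mathbf E_1}$.

Given $\ell$, let $n=\ell-1$. Take variables $X,Y$ with domain $E_1$, variables $V_j=(u_j,u_j')$ with domain $E_1^2$ for $1\le j\le n$, and a variable $Z=(w_1,\dots,w_n)$ that ranges over the nonzero vectors of $E_2^n$. Impose the OCs
$$u_j\le X,\qquad u_j'\le Y,\qquad w_j\le u_j\vee u_j'\qquad(1\le j\le n).$$
This BCS is $\mathbf A^*$-closed. No solution has $X=Y=0$, since that would force $Z$ to be the zero vector.

Any set $W$ of at most $\ell-2$ variables other than $X,Y$ omits some $V_j$. Let $Z$ be the $j$th unit vector, and let $V_i=(0,0)$ for $i\ne j$. This assignment extends to one solution with $(X,Y)=V_j=(0,1)$ and to another with $(X,Y)=V_j=(1,0)$. The two solutions agree on $W$. So $(0,0)$ is $\ell$-plausible, and the $\ell$-rule is incomplete by Lemma 2. ∎
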